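# On Linear Weak Learners in Normed Spaces and Applications to Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mannor and Meir showed that a Euclidean gap between two classes forces some linear classifier to beat random guessing, under any weighting of the $m$ examples, by roughly $\sqrt{\eta/m}$. Here $\eta$ is the gap and the data have unit diameter. Linear classifiers do not depend on a norm, so we ask what a gap in any other norm is worth. The answer is governed by the least distortion $\lambda$ with which the space embeds linearly in $L_1$. In every $d$-dimensional normed space the advantage is at least $c\sqrt{\eta/(\lambda m\log m)}$. Conversely, for fixed $\varepsilon>0$ and large $d$, every such space contains weighted samples of size polynomial in $d$ on which the advantage is at most $d^{\varepsilon}\sqrt{\eta/(\lambda m)}$. In particular, the Euclidean guarantee holds in $\ell_p$ for $p\le2$, independently of the dimension, and fails by a power of $m$ for every $p>2$.

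**Key words:** Boosting, Weak learner, Geometric discrepancy, Embeddings in $L_1$

**Running head:** Linear weak learners in normed spaces

## 1 Introduction

The guarantees for boosting [FS97, SFBL98] are conditional. They require that, however the examples are weighted, some base classifier has error noticeably below $1/2$. Mannor and Meir [MM00] gave a geometric condition under which linear classifiers meet this requirement: oppositely labeled points should be separated by a gap. Their proof follows Alexander [Ale90, Ale94] and averages over the motion-invariant measure on hyperplanes.

The hypothesis of that theorem is Euclidean, while its conclusion is affinely invariant. Other norms often describe the data better. If the features lie in $[0,1]$, and any two examples from different classes differ substantially in at least one feature, then the natural gap is in $\ell_\infty$. For histograms it is in $\ell_1$. What does such a gap guarantee?

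We answer this question for all normed spaces, up to an arbitrarily small power of the dimension. The price of a norm is the square root of its distortion in $L_1$. That this price suffices follows by adapting the averaging method. Our main contribution is that it must be paid in every space. In the worst case, therefore, the best hyperplane is little better than what averaging over a well-chosen measure guarantees.

The proof constructs a high-dimensional sample out of many low-dimensional parts, arranged so that no halfspace can exploit more than a few parts at once.

Section 2 defines the problem and reviews earlier bounds. Section 3 collects the geometric and probabilistic tools. Section 4 states the main theorem and its consequences for boosting, and Section 5 lists what remains open. The longer proofs are in the appendices. Constants have not been optimized. Unless stated otherwise, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

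## 2 Weak Learners and the Gap

Let $E$ be a real normed space of dimension $d$, with dual $E^*$. A *halfspace* is a set $H=\{x:w(x)>\tau\}$ with $w\in E^*$ and $\tau\in\mathbb R$, where $w=0$ is allowed. The associated linear classifier $\xi_H$ equals $1$ on $H$ and $-1$ elsewhere.

**Definition 1** *Let $S=\{(x_i,y_i)\}_{i=1}^m\subset E\times\{\pm1\}$ contain both labels, and let $P$ be a probability vector. The advantage is*
$$\gamma(S,P)=\frac12-\min_H\sum_{i:\ \xi_H(x_i)\ne y_i}P_i .$$
*The gap, the diameter and the concentration of the weights are*
$$\eta=\min_{y_i\ne y_j}\|x_i-x_j\|,\qquad L=\max_{i,j}\|x_i-x_j\|,\qquad \zeta=\sum_iP_i^2\ge\frac1m .$$

For the Euclidean norm, the first term of Theorem 4.1 in [MM00] gives
$$\gamma(S,P)\ \ge\ c\,d^{-1/4}(\log m)^{-3/4}\sqrt{\zeta\eta/L}.\tag{1}$$

In fixed dimension the situation is well understood. The best advantage that an $m$-point set can guarantee for all labels and weights has order $m^{-1/2-1/(2d)}$ [AGHM23], which rests on the halfspace discrepancy bounds of [Ale90, CMS95]. Other base classes are treated in [CLZ26]. In fixed dimension, however, the choice of norm affects only the constants.

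In high dimension, the closest results we know assume Euclidean separation. They include bounds on memorization by neural networks [BELM20, RSPK21]. They also include Song's dimension-free bound, of order $\eta/\sqrt{\log m}$, on the least eigenvalue of the Gram matrix of random halfspaces (see [BRS26, Remark 4.7]). Such estimates pass to other norms through John's theorem, which may shrink $\eta/L$ by a factor $\sqrt d$. We know of no earlier sample, in any norm, whose advantage lies below $\sqrt{\eta/(Lm)}$ by a power of $m$.

## 3 Background from Discrepancy and Convex Geometry

For a real or complex measure $\nu$ put $D(\nu)=\sup_H|\nu(H)|$. If $\nu$ gives mass $\nu_i=y_iP_i$ to $x_i$, then $\gamma(S,P)=\frac12\max_H|\nu(H)-\nu(H^c)|$. Since $E$ itself is a halfspace, it follows that
$$\tfrac12D(\nu)\le\gamma(S,P)\le D(\nu).\tag{2}$$

**Definition 2** *The $L_1$ distortion $\lambda=\lambda(E)$ is the least number for which some finite measure $\mu$ on the unit sphere of $E^*$ satisfies*
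$$\frac{\|x\|}{\lambda}\ \le\ \rho(x):=\int|w(x)|\,d\mu(w)\ \le\ \|x\|\qquad(x\in E).\tag{3}$$

This is the least distortion of a linear embedding of $E$ in $L_1$. See [Bol69] for the connection with zonoids. The measure $d\mu(w)\,d\tau$ on hyperplanes is translation invariant, and it gives mass $\rho(x-x')$ to the hyperplanes separating $x$ from $x'$. Euclidean spaces have $\lambda=1$, so John's theorem gives $\lambda\le\sqrt d$ in general.

**Example 1** For $1\le p\le2$, independent $p$-stable variables show that $\lambda(\ell_p^d)=1$. For $p\ge2$, $\lambda(\ell_p^d)$ has order $d^{1/2-1/p}$. The upper bound follows by comparison with $\ell_2^d$. For the lower bound, apply (3) and Khintchine's inequality to a random sign vector $x$:
$$d^{1/p}\ge\mathbf E\rho(x)\ge c\int\|w\|_2\,d\mu\ge c\,d^{-1/2}\sum_j\rho(e_j)\ge c\sqrt d/\lambda.\qquad\square$$

We need two lemmas, both proved in Appendix A. The first says that when $\lambda$ is large, there are unit vectors that look short to every fixed functional.

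**Lemma 3.1** *Let $d\ge2$. There are independent random vectors $v,u\in E$, with $\|v\|\le1$ and $\|u\|=1$, such that for all $w\in E^*$ and $r\ge1$,*
$$\mathbf P\big(|w(v)|<r|w(u)|\big)\le Cr\log d/\lambda .$$

The second is a routine consequence of VC theory.

**Lemma 3.2** *Let $\phi_1,\dots,\phi_N$ be independent random complex measures of total variation at most $V$, carried by a fixed subspace of dimension at most $n$. Let $\omega_1,\dots,\omega_N$ be uniform on the unit circle, independent of each other and of the $\phi_i$. Let $0<\delta<1/2$ and $\ell=n\log(2N/\delta)$. With probability at least $1-\delta$, every halfspace $H$ satisfies*
$$\Big|\sum_i\omega_i\phi_i(H)\Big|^2\le C\ell\Big(\sum_i\mathbf E|\phi_i(H)|^2+V^2\sqrt{N\ell}/\delta\Big).$$

## 4 On the advantage of linear classifiers

Lemma 3.1 suggests a way to build a difficult sample. Place oppositely labeled pairs in the directions $u$, and scatter them in the directions $v$, so that a hyperplane cuts few pairs. This can gain a factor of about $\sqrt\lambda\le d^{1/4}$ against each fixed halfspace. But passing to all halfspaces through Lemma 3.2 loses $\sqrt d$, which is far more.

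We avoid this loss by dividing the sample into parts of dimension below $\log d$ and displacing the points slightly at random. A functional too weak to notice the displacements will hardly notice the pairs either. A functional that does notice them should interact with only a few parts. For this we need measures whose Fourier transforms become *more concentrated* when their atoms are randomly displaced.

### 4.1 Main Theorem

We first introduce the function that produces this concentration. Write $e(t)=e^{2\pi it}$, and let $\Phi_K(t)=K^{-1}|\sum_{a=0}^{K-1}e(at)|^2$ be the Fejér kernel. For $0<\alpha<1$ set
$$F(\theta)=\alpha+\int_\alpha^1\Phi_K(\theta-s)\,ds.\tag{4}$$

A wave of length $K$ with a uniformly random frequency $s\in[0,1)$ has a flat mean power spectrum. If its phases are scrambled whenever $s<\alpha$, the mean spectrum becomes $F$, which has a hole on $[0,\alpha]$. A product of many copies of $F$ is then concentrated on a small set. The effect is similar in spirit to the compression of wave packets in [Fef71].

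**Lemma 4.1** *The function $F$ has the following properties.*

1. *It is a trigonometric polynomial of degree less than $K$, with $\alpha\le F\le1+\alpha$ and $\int_0^1F=1$.*
2. *For each $\varepsilon>0$ one can choose $\alpha$ and $K$ so that $\int_0^1\sqrt F\le(1+\alpha)^{-1/2+\varepsilon}$.*

**Proof** The first claim holds because $\Phi_K$ is nonnegative, has degree $K-1$ and has integral $1$. As $K\to\infty$, $F$ tends to $\alpha+\mathbf 1_{[\alpha,1]}$ in $L_1$. Hence
$$\int_0^1\sqrt F\ \to\ \alpha^{3/2}+(1-\alpha)\sqrt{1+\alpha}=1-\alpha/2+O(\alpha^{3/2}).$$
For small $\alpha$ this is strictly less than $(1+\alpha)^{-1/2+\varepsilon}=1-\alpha/2+\varepsilon\alpha+O(\alpha^2)$. $\square$

**Theorem 4.1** *Let $E$ be any $d$-dimensional normed space, and let $\lambda=\lambda(E)$.*

*(a) Every sample in $E$ with positive gap satisfies, for every $P$,*
$$\gamma(S,P)\ \ge\ c\sqrt{\frac{\eta}{\lambda L}\cdot\frac{\zeta}{\log(2/\zeta)}}\ \ge\ c\sqrt{\frac{\eta}{\lambda L\,m\log(2m)}} .$$

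*(b) For each $\varepsilon>0$ there is a constant $A$, depending only on $\varepsilon$, with the following property. Let $d\ge A$ and $1/d\le\eta_0\le(\log d)^{-2}$. Then $E$ contains a sample of size $d\le m\le d^A$, with all pairwise distances in $[\eta_0,1]$, and there are weights $P_i\le2/m$, such that*
$$\gamma(S,P)\ \le\ d^{\varepsilon}\sqrt{\frac{\eta_0}{\lambda m}} .$$

The two parts are proved in Appendices B and C.

**Remark 1** For $\ell_p^d$ with $p\le2$, the first bound in (a) involves neither $d$ nor $m$. For $p=2$ it strengthens (1). For $p>2$, the theorem and Example 1 show that the correct dimension factor is $d^{-1/4+1/(2p)}$, with an optimal exponent.

**Remark 2** The samples in (b) do not rely on uneven weights or on clusters within a class. All their points are separated, and $1/m\le\zeta\le2/m$.

In infinite dimensions the theorem becomes a dichotomy.

**Corollary 4.1** *Let $X$ be a Banach space, and let $\lambda_X(d)$ be the supremum of $\lambda(E)$ over its subspaces of dimension at most $d$.*

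1. *If $\lambda_X(d)=d^{o(1)}$, then all weighted samples in $X$ satisfy $\gamma\ge\sqrt{\eta/L}\;m^{-1/2-o(1)}$.*
2. *Otherwise there are $a>0$ and arbitrarily large weighted samples in $X$ with $\eta/L\ge(\log m)^{-2}$ and $\gamma\le m^{-1/2-a}$.*

*For $X=\ell_p$, $1\le p\le\infty$, the first case occurs exactly when $p\le2$.*

**Proof** By the Hahn–Banach theorem, the advantage may be computed in any subspace containing the sample. In the first case apply (a) in the span of the sample, which has dimension at most $m$. In the second case there are $\varepsilon>0$ and subspaces of arbitrarily large dimension $d$ with $\lambda\ge d^{4\varepsilon}$. Part (b), with $\eta_0=(\log d)^{-2}$, gives $\gamma\le d^{-\varepsilon}m^{-1/2}\le m^{-1/2-\varepsilon/A}$. Finally, $\ell_p$ embeds isometrically in $L_1$ for $p\le2$, and Example 1 covers $p>2$. $\square$

### 4.2 Application to boosting

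Let $\theta^*(S)$ be the largest value of $\min_iy_if(x_i)$ over convex combinations $f$ of linear classifiers. This is the best minimum margin available for the bounds of [SFBL98].

**Theorem 4.2** *Every sample in $E$ with positive gap satisfies*
$$\theta^*(S)\ge c\sqrt{\frac{\eta}{\lambda Lm\log(2m)}} .$$
*If AdaBoost selects a best linear classifier in each round, its training error is zero after $C\lambda(L/\eta)\,m\log^2(2m)$ rounds. The samples of Theorem 4.1(b) satisfy $\theta^*(S)\le2d^\varepsilon\sqrt{\eta_0/(\lambda m)}$.*

**Proof** The minimax theorem gives $\theta^*(S)=2\min_P\gamma(S,P)$, and both margin bounds follow. After $T$ rounds with advantage at least $\gamma$, the training error of AdaBoost is at most $e^{-2\gamma^2T}$ [FS97]. For the stated number of rounds this is below $1/m$. $\square$

**Remark 3** In [MM00] a weak learner is called *effective* if $\gamma\sqrt m/\log m\to\infty$, and effectiveness is deduced from concentration of the weights. By (a), it suffices that $\zeta m$ grow faster than $(\lambda L/\eta)\log^3m$. The factor $\lambda L/\eta$ is essentially necessary. Suppose $\lambda/\eta_0\ge d^{2\varepsilon}$, and enlarge the sample of (b) to size $m'=\lfloor m\lambda d^{-2\varepsilon}/\eta_0\rfloor$ by repeating points with weight zero. Then $\zeta m'\ge\lambda d^{-2\varepsilon}/(2\eta_0)$, yet $\gamma\le1/\sqrt{m'}$.

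## 5 Conclusions

The value of a gap to a linear weak learner is determined by how well the norm embeds in $L_1$. A gap in $\ell_1$ gives the same guarantee as a Euclidean one, up to logarithms. A gap in $\ell_p$ with $p>2$ is polynomially weaker.

Several questions remain. We have not shown that the factor $d^\varepsilon$ can be replaced by a power of $\log d$, or that the gap in (b) can be made constant. Our constant $A$ is large, so the exponent $a$ in Corollary 4.1 is small, and its best value for $\ell_\infty$ is unknown. Finally, the construction uses finely spaced coordinates. We do not know whether every labeling of $m$ distinct *Boolean* vectors admits advantage $m^{-1/2-o(1)}$.

## Appendix

## A Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1** By Definition 2, for every probability measure $\mu$ on the dual sphere there are unit vectors $x,u$ with $\int(|w(x)|-\lambda|w(u)|)\,d\mu\ge0$. The minimax theorem therefore gives probability measures $\mu_1,\mu_2$ on the unit sphere of $E$ such that
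$$\int|w|\,d\mu_1\ge\lambda\int|w|\,d\mu_2\qquad(w\in E^*).$$
Let $u$ have law $\mu_2$.

Take an Auerbach basis of $E$. It consists of unit vectors $e_j$ with $\sum_j|w(e_j)|\ge\|w\|$ for all $w$. Let $\mu_3$ be the average of $\mu_1$ and the uniform measure on this basis. Then
$$\mathcal N(w):=\int|w|\,d\mu_3\ \ge\ \max\Big(\frac\lambda2\,\mathbf E|w(u)|,\ \frac{\|w\|}{2d}\Big).$$

Put $X=d^{-2}\sum_{i\le d^2}c_ix_i$, where the $x_i$ have law $\mu_3$, the $c_i$ are standard Cauchy variables, and all these variables and $u$ are independent. Fix $w\neq0$, the case $w=0$ being trivial. Given the $x_i$, the variable $w(X)$ is Cauchy with scale $d^{-2}\sum_i|w(x_i)|$. Since $\mathbf E\,w(x_i)^2\le2d\,\mathcal N(w)^2$, Chebyshev's inequality shows that this scale is below $\mathcal N(w)/2$ with probability at most $8/d$. Hence
$$\mathbf P(|w(X)|<t)\le2t/\mathcal N(w)+8/d\qquad(t\ge0).$$

Truncating the $c_i$ at $10d^2$ and applying Markov's inequality shows that $\|X\|\le C_1\log d$ with probability at least $1/2$. Let $v$ be $X/(C_1\log d)$ conditioned on this event. Then
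$$\mathbf P\big(|w(v)|<r|w(u)|\big)\le\frac{4C_1r\log d\ \mathbf E|w(u)|}{\mathcal N(w)}+\frac{16}d\le\frac{8C_1r\log d}\lambda+\frac{16}d .$$
The claim follows because $\lambda\le\sqrt d$. $\square$

**Proof of Lemma 3.2** We use the covering bound of [Hau95]. For any probability measure on $\mathbb R^n$ and $0<t\le1$, some family of at most $(C/t)^{Cn}$ halfspaces approximates every halfspace up to measure $t$.

Condition on the $\phi_i$ and apply this bound to the normalization of $\sum_i|\phi_i|$. We obtain at most $e^{C\ell}$ halfspaces $H'$ such that each $H$ satisfies $\sum_i|\phi_i|(H\triangle H')\le V$ for one of them. Replacing $H$ by $H'$ changes $\sum_i\omega_i\phi_i(H)$ by at most $V$. It changes any signed sum $\sum_i\pm|\phi_i(H)|^2$ by at most $2V^2$.

Hoeffding's inequality and a union bound now give, with probability at least $1-\delta/2$,
$$\Big|\sum_i\omega_i\phi_i(H)\Big|^2\le C\ell\Big(\sum_i|\phi_i(H)|^2+V^2\Big)\quad\text{for all }H.$$
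Symmetrization and the same finite family give
$$\mathbf E\sup_H\Big|\sum_i\big(|\phi_i(H)|^2-\mathbf E|\phi_i(H)|^2\big)\Big|\le CV^2\sqrt{N\ell}.$$
Markov's inequality completes the proof. $\square$

## B Proof of Theorem 4.1(a)

We average over Cauchy projections, a standard device for $L_1$ [Ind06]. Translate the sample so that $x_1=0$. With $\rho$ as in (3), we then have $\rho(x_i)\le L$.

The function $e^{-\rho}$ is a limit of products of functions $e^{-|w(\cdot)|}$, so it is positive definite. By Bochner's theorem there is a random $W\in E^*$ with $\mathbf Ee^{iW(x)}=e^{-\rho(x)}$. Let $\tau$ be an independent Cauchy variable of scale $2L$.

Fix a nonzero smooth function $\varphi\ge0$ supported in $[1,2]$, and let $\psi(s)=\int\varphi(t)e^{its}dt$. For $T>0$ put
$$Z=\sum_i\nu_i\,\psi\big(T(W(x_i)-\tau)\big).$$
Since $\psi(s)=\int_{-\infty}^s\psi'$, we have $|Z|\le\|\psi'\|_1D(\nu)$. On the other hand, $\mathbf E|Z|^2=\sum_{i,j}\nu_i\nu_jk_{ij}$, where
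$$k_{ij}=\iint\varphi(t)\varphi(t')\exp\big(-T\rho(tx_i-t'x_j)-2LT|t-t'|\big)\,dt\,dt'\ \ge0 .$$

Let $\Psi(a)=\iint\varphi(t)\varphi(t')e^{-a|t-t'|}dt\,dt'$. There are absolute constants such that $c_0/a\le\Psi(a)\le C_0/a$ for $a\ge1$. The diagonal entries satisfy $k_{ii}\ge\Psi(3LT)$. If $y_i\ne y_j$ and $t\ge1$, then
$$\rho(tx_i-t'x_j)\ge t\rho(x_i-x_j)-|t-t'|\rho(x_j)\ge\eta/\lambda-L|t-t'|,$$
so $k_{ij}\le e^{-T\eta/\lambda}\Psi(LT)$. All the remaining terms of the double sum are nonnegative.

Choose $T=(\lambda/\eta)\log\big(6C_0/(c_0\zeta)\big)$, so that $LT\ge1$. Then
$$\|\psi'\|_1^2\,D(\nu)^2\ \ge\ \zeta\Psi(3LT)-e^{-T\eta/\lambda}\Psi(LT)\ \ge\ \frac{c_0\zeta}{6LT}.$$
Together with (2), this proves the first inequality. The second follows from $\zeta\ge1/m$. $\square$

## C Proof of Theorem 4.1(b)

Let $\varepsilon=1/J$ with $J\ge4$ an integer, and let $d$ be large in terms of $\varepsilon$. In this appendix $C$ may depend on $\varepsilon$. We write $X\lesssim Y$ if $X\le d^{c_1\varepsilon}Y$ for an *absolute* constant $c_1$. This notation absorbs factors of $C$ and powers of $\log d$. Since $\varepsilon$ is arbitrary, it suffices to prove (b) with $\lesssim$ in place of the factor $d^\varepsilon$. "With high probability" refers to $d\to\infty$, uniformly in $E$ and $\eta_0$.

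Put $\Delta=1/(\eta_0\log^2d)\in[1,d]$. We construct a real measure $\nu$ with $m$ atoms, $d\le m\le d^C$, such that:

(i) the atoms have norm at most $C\Delta(\log d)^{3/2}$ and mutual distances at least $(\log d)^{-1/4}$;

(ii) their masses satisfy $0<|\nu_i|\le1$ and $\sum_i|\nu_i|\ge m/2$;

(iii) $D(\nu)\lesssim\sqrt{m/(\lambda\Delta)}$.

This is enough. Divide the points by $\Delta(\log d)^{7/4}$, set $y_i=\operatorname{sgn}\nu_i$ and $P_i=|\nu_i|/\sum_j|\nu_j|$, and apply (2).

Fix a subspace $U\subset E$ of dimension $n=\lceil\log d/\sqrt{\log\log d}\rceil$. By John's theorem it has a Euclidean norm with $|z|/\sqrt n\le\|z\|\le|z|$. Write $|w|_U$ for the Euclidean norm of the restriction of $w$ to $U$. The letter $G$ denotes a standard Gaussian vector in $U$.

We first dispose of the case $\lambda<d^{3\varepsilon}$. Take $u\in U$ with $\|u\|=1$, independent copies $G_i$ of $G$, and independent uniform phases $\omega_i$. Put
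$$\nu=\operatorname{Re}\sum_{i\le d^2}\omega_i(\delta_{\Delta G_i}-\delta_{\Delta G_i+u}).$$
A fixed halfspace separates a given pair with probability at most $\sqrt n/\Delta$. Lemma 3.2, applied in $U$, gives $D(\nu)^2\lesssim d^2/\Delta$ with probability at least $0.9$, which is (iii). Properties (i) and (ii) are checked as at the end of this appendix.

From now on $\lambda\ge d^{3\varepsilon}$.

### Defining the measure $\nu$

Take $\alpha$, $K$ and $F$ from Lemma 4.1, write $[K]=\{0,\dots,K-1\}$, and set
$$R=\lambda d^{-3\varepsilon}\in[1,\sqrt d],\qquad B=d^8,\qquad k=8J.$$
Choose disjoint index sets $I_0,\dots,I_J$ so that the numbers $M_l=(1+\alpha)^{|I_l|}$ satisfy
$$B\le M_0\le2B,\qquad d^\varepsilon\le M_l\le2d^\varepsilon\quad(1\le l\le J).$$
Their union $I$ has at most $C\log d$ elements. Put
$$V=2^kK^{|I|},\qquad N=V^2B^5,\qquad m=NVB\le d^C.$$

A *frame* consists of the following independent data:

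- $k$ copies $(v_j,u_j)$ of the pair in Lemma 3.1;
- for each $i\in I$, a copy $z_i$ of $G$ and a uniform number $\beta_i\in[0,1)$.

Given a frame, a *packet* is generated as follows. Each occurrence of $G$, or of the standard normal variables $g_j,g_j'$, is a fresh copy.

1. Draw independent uniform $s_i\in[0,1)$ for $i\in I$, and put $I_l'=\{i\in I_l:s_i<\alpha\}$.
2. For each $l$ and each $a'\in[K]^{I'_l}$ draw a displacement $q_l(a')$. Its law is that of $R^{-1}\sum_jg_jv_j$ if $l=0$, and that of $d^{-\varepsilon l}G$ if $l\ge1$.
3. Draw an offset $o=\Delta\big(G+\sum_jg_jv_j+\sum_jg_j'u_j\big)$.

The packet is the complex measure $\phi$ with $V$ atoms, indexed by $a\in[K]^I$ and $\chi\in\{0,1\}^k$. The atom $(a,\chi)$ has mass $(-1)^{\sum_j\chi_j}\,e(-a\cdot(s+\beta))$ and location
$$o+\sum_{i\in I}a_iz_i+\sum_{l=0}^Jq_l(a|_{I'_l})+\sum_{j=1}^k\chi_j2^ju_j .$$
Let $\phi'$ be the average of $\phi$ over the displacements $q_0(\cdot)$, and let $\phi''=\phi-\phi'$. Both have total mass zero and total variation at most $2V$.

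Draw $B$ independent frames, and draw $N$ independent packets $\phi_{b,1},\dots,\phi_{b,N}$ on frame $b$. With independent uniform phases $\omega_{b,i}$, put
$$\nu=\operatorname{Re}\sum_{b,i}\omega_{b,i}\phi_{b,i}.$$
For every halfspace $H$,
$$|\nu(H)|\le\Big|\sum_{b,i}\omega_{b,i}\phi'_{b,i}(H)\Big|+\sum_b\Big|\sum_i\omega_{b,i}\phi''_{b,i}(H)\Big|.\tag{5}$$

### Second moments of a packet

Fix a frame, and write $\hat\phi(w)=\int e(w(x))\,d\phi(x)$. Let $|w|_v^2=\sum_jw(v_j)^2$ and $\theta_i=w(z_i)-\beta_i$. Define the following functions of $w$:
$$\kappa_0=e^{-4\pi^2|w|_v^2/R^2},\qquad\kappa_l=e^{-4\pi^2|w|_U^2d^{-2\varepsilon l}}\quad(l\ge1),$$
$$\Pi_l=\prod_{i\in I_l}F(\theta_i),\qquad Q_l=\kappa_l+(1-\kappa_l)\Pi_l,\qquad h=\prod_{j=1}^k\big(1-\cos(2\pi2^jw(u_j))\big).$$
Note that $\Pi_l\le M_l$ and $Q_l\le M_l$. We claim that
$$\mathbf E|\hat\phi'(w)|^2=Vh\,\kappa_0\prod_{l\ge1}Q_l,\qquad\mathbf E|\hat\phi''(w)|^2=Vh\,(1-\kappa_0)\,\Pi_0\prod_{l\ge1}Q_l.\tag{6}$$

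Indeed, $\hat\phi(w)=e(w(o))\prod_j\big(1-e(2^jw(u_j))\big)\prod_lZ_l$, with independent factors
$$Z_l=\sum_{a\in[K]^{I_l}}e\big(a\cdot(\theta-s)\big)\,e\big(w(q_l(a|_{I_l'}))\big).$$
In the expansion of $|Z_l|^2$, the displacement factor for a pair $a,\tilde a$ has mean $1$ if the two agree on $I'_l$, and mean $\kappa_l$ otherwise. Therefore
$$K^{-|I_l|}\,\mathbf E\big[|Z_l|^2\mid s\big]=\kappa_l\prod_{i\in I_l}\Phi_K(\theta_i-s_i)+(1-\kappa_l)\prod_{i\in I_l\setminus I'_l}\Phi_K(\theta_i-s_i).$$
By (4), the average of the right side over $s$ is $Q_l$. Averaging $Z_0$ over $q_0$ gives $\sqrt{\kappa_0}\sum_ae(a\cdot(\theta-s))$. This variable has second moment $K^{|I_0|}\kappa_0$ and is orthogonal to the rest of $Z_0$, which proves (6).

Now let $H=\{w>\tau\}$ and $\sigma^2=|w|_U^2+|w|_v^2+\sum_jw(u_j)^2$. Let $\psi$ be $\phi'$ or $\phi''$. If $\sigma=0$, then $\psi(H)=0$. Otherwise $w(o)$ has density at most $1/(\Delta\sigma)$ and is independent of the other packet data. Since $\psi$ has mass zero, the function $\tau\mapsto\psi(\{w>\tau\})$ has a Fourier transform of modulus $|\hat\psi(tw)|/(2\pi|t|)$. Plancherel's theorem gives
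$$\mathbf E|\psi(H)|^2\le\frac1{\Delta\sigma}\int_{\mathbb R}\mathbf E|\hat\psi(tw)|^2\,\frac{dt}{t^2}.\tag{7}$$
We shall also use the identity $\int_{\mathbb R}\min(a^2,b^2t^2)\,t^{-2}dt=4ab$ for $a,b\ge0$.

### Upper bound on the first term in (5)

Say that $w$ *exposes* a frame if $|w(v_j)|<d^\varepsilon R|w(u_j)|$ for at least $k/2$ indices $j$. By Lemma 3.1, each of these inequalities has probability at most $d^{-\varepsilon}$. A fixed $w$ therefore exposes a frame with probability at most $2^kd^{-4}$.

Exposure is determined by the signs of the $2k$ numbers $w(v_j\pm d^\varepsilon Ru_j)$. So, as $w$ varies, at most $(CB)^d$ subsets of any $2B$ frames occur as the exposed set. By the Vapnik–Chervonenkis inequality [VC71], the probability that some exposed fraction deviates from its mean by more than $t=d^{-3}/2$ is at most $4(CB)^de^{-Bt^2/8}$, which tends to zero. Thus, with high probability, no $w$ exposes more than $Bd^{-3}$ of our frames.

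On every frame, $\prod_{l\ge1}Q_l\le Cd$ and $h(tw)\le C\min(1,\sigma^2t^2)$. On a frame that $w$ does not expose, at least $k/2$ indices satisfy $|w(u_j)|\le d^{-\varepsilon}|w|_v/R$. On such a frame, for all $t$,
$$h(tw)\kappa_0(tw)\le C\big(d^{-\varepsilon}|t|\,|w|_v/R\big)^k\,e^{-4\pi^2t^2|w|_v^2/R^2}\le Cd^{-8}.$$
By (6) and (7), $\mathbf E|\phi'(H)|^2$ is at most $CVd/\Delta$ on exposed frames and at most $CVd^{-3}/\Delta$ on the others. Its sum over all packets is at most $Cm/(d^2\Delta)$.

Condition on the frames and apply Lemma 3.2 in $E$, noting that $V^2\sqrt{NB}=m/B^3$. With probability at least $0.9$, for all $H$,
$$\Big|\sum_{b,i}\omega_{b,i}\phi'_{b,i}(H)\Big|^2\lesssim d\Big(\frac m{d^2\Delta}+\frac{m\sqrt d}{B^3}\Big)\lesssim\frac m{d\Delta}.\tag{8}$$

### Upper bound on the second term in (5)

Let $T$ range over the powers of two in $[1,2d^{18}]$. Let $\Pi^T$ be the product of $\Pi_0$ and those $\Pi_l$, $1\le l\le J$, for which $d^{\varepsilon(l+1)}\le T$. Let $\mathcal M_T$ be the corresponding product of the $M_l$. Then
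$$\Pi^T\le\mathcal M_T,\qquad d^{-2\varepsilon}B\min(T,d)\le\mathcal M_T\le CB\min(T,d).$$

The function $W=\Pi_0\prod_{l\ge1}Q_l$ depends only on the restriction of $w$ to $U$. It satisfies $W\le CBd$ and
$$W(w)\lesssim\Pi^T(w)\qquad\text{if }T/2\le|w|_U\le T,\ \text{ or if }|w|_U\le T=1.\tag{9}$$
To verify (9), consider each $l\ge1$.

- If $d^{\varepsilon(l+1)}\le T$, then $\kappa_l\le\exp(-d^{2\varepsilon})\le\alpha^{|I|}\le\Pi_l$, so $Q_l\le2\Pi_l$.
- If $d^{\varepsilon(l-1)}\ge T$, then $1-\kappa_l\le40d^{-2\varepsilon}$, so $Q_l\le2$.
- At most two values of $l$ remain, and for these $Q_l\le2d^\varepsilon$.

With high probability every frame has $\sum_i|z_i|\le C(\log d)^{3/2}$. Since $\log F$ is Lipschitz, it follows that
$$\Pi^T(w)\le2\Pi^T(w')\qquad\text{if }|w-w'|_U\le d^{-\varepsilon}.\tag{10}$$

Let $\Gamma_T=d^{-\varepsilon}\mathbb Z\cap[-T,T]$. For $|w|_U=1$ define, on frame $b$,
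$$Y_b^T(w)=\Big(\sum_{t\in\Gamma_T}\Pi^T(tw)\Big)^{1/2}.$$
The next lemma makes precise the statement that each halfspace interacts with few frames.

**Lemma C.1** *With high probability, for all $T$ and all $w$ with $|w|_U=1$,*
$$\sum_{b=1}^BY_b^T(w)\lesssim\sqrt{BT\max(1,T/d)}.$$

**Proof** Fix $T$ and $w$. The variables $Y_b=Y_b^T(w)$ are independent copies of a variable $Y$. Since the $\beta_i$ are uniform, Lemma 4.1 gives
$$\mathbf EY\le\sum_{t\in\Gamma_T}\mathbf E\sqrt{\Pi^T(tw)}\le|\Gamma_T|\,\mathcal M_T^{-1/2+\varepsilon}\lesssim\frac T{\sqrt{B\min(T,d)}}.\tag{11}$$

We bound a high moment of $Y$ by the classical method of dissociated sets. Let $r=11Jn$, so that $(2K)^r=d^{o(1)}$. Call a tuple $(t_1,\dots,t_j)$ from $\Gamma_T$, with $j\le r$, *free* if $|\sum_ic_it_i|\ge d^\varepsilon$ for every nonzero integer vector with $|c_i|<K$.

Let $g$ be standard normal and let $\beta$ be independent and uniform. The Fourier coefficients of $F$ have modulus at most $1$, and its mean is $1$. Expanding each factor, we find that a free tuple satisfies
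$$\mathbf E\prod_{i\le j}F(t_ig-\beta)\le1+(2K)^r\exp(-d^{2\varepsilon}).$$
The numbers $w(z_i)$ are independent and standard normal, and $|I|\le C\log d$. Hence $\mathbf E\prod_{i\le j}\Pi^T(t_iw)\le2$ for free tuples.

In an arbitrary $r$-tuple, select a maximal free subtuple. Each remaining entry $t$ satisfies some relation $|ct+\sum_ic_it_i|<d^\varepsilon$ with the selected entries, where $0<|c|<K$ and $|c_i|<K$. Given the selected entries, it can therefore take at most $(2K)^r(2d^{2\varepsilon}+1)\le d^{3\varepsilon}$ values. Bounding its factor by $\mathcal M_T$, we obtain
$$\mathbf EY^{2r}\le2\sum_{j=0}^r\binom rj|\Gamma_T|^j(d^{3\varepsilon}\mathcal M_T)^{r-j}=2\big(|\Gamma_T|+d^{3\varepsilon}\mathcal M_T\big)^r.\tag{12}$$

Let $X=\max\big(B\,\mathbf EY,\ (B\,\mathbf EY^{2r})^{1/(2r)}\big)$. By (11) and (12), $X\lesssim\sqrt{BT\max(1,T/d)}$. Hölder's inequality gives $B\,\mathbf EY^j\le X^j$ for $1\le j\le2r$. As in Rosenthal's inequality, expand $(\sum_bY_b)^{2r}$ according to which indices coincide. There are at most $(2r)^{2r}$ patterns, and each contributes at most $X^{2r}$ to the expectation. Markov's inequality then gives
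$$\mathbf P\Big(\sum_bY_b>2r\,d^\varepsilon X\Big)\le d^{-2r\varepsilon}=d^{-22n}.$$

Take a union bound over the $O(\log d)$ values of $T$ and over a $d^{-20}$-net of the Euclidean unit sphere of $U^*$, which needs at most $d^{21n}$ points. Inequality (10) extends the estimate from the net to all $w$. $\square$

Fix frames that satisfy Lemma C.1, (10) and the bound on exposure. Let $H=\{w>\tau\}$, and suppose first that $w$ does not vanish on $U$. Normalize so that $|w|_U=1$. By (6) and (7), a packet on frame $b$ satisfies
$$\frac\Delta V\,\mathbf E|\phi''(H)|^2\le C\int\Theta(t)W(tw)\,dt,\qquad\Theta(t)=\frac{\min(1,t^2|w|_v^2/R^2)}{t^2\max(1,|w|_v)}.$$
Whatever the value of $|w|_v$,
$$\int\Theta\le\frac4R,\qquad\Theta(t)\le\frac1{|t|\max(R,|t|)}.$$
The second bound uses $\min(1,x^2)\le|x|$.

Use the first bound on $|t|\le1$ and the second on each range $T/2\le|t|\le T$, together with (9) and (10). For the remaining $t$, which satisfy $|t|\ge d^{18}$, use $W\le CBd$. The result is
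$$\frac\Delta V\,\mathbf E|\phi''(H)|^2\lesssim\sum_T\frac{Y_b^T(w)^2}{T\max(R,T)}+\frac1{Bd}.\tag{13}$$
If $w$ vanishes on $U$, then (6) and (7) bound the left side by $CW(0)/R$. Since $0\in\Gamma_1$, (13) then holds with any fixed unit functional on $U$ in place of $w$ on the right.

Take square roots in (13) and sum over $b$. By Lemma C.1 and $R\le d$, every halfspace satisfies
$$\sum_b\big(\mathbf E|\phi''_{b,1}(H)|^2\big)^{1/2}\lesssim\sqrt{\frac{VB}{R\Delta}}.$$

The measures $\phi''$ on a given frame are carried by the span of $U$ and its vectors $v_j,u_j$. This span has dimension at most $n+2k\le\log d$. Apply Lemma 3.2 to each frame separately, with $\delta=1/(10B)$. With probability at least $0.9$, for all $H$,
$$\sum_b\Big|\sum_i\omega_{b,i}\phi''_{b,i}(H)\Big|\lesssim\sqrt{\frac{NVB}{R\Delta}}+VB^{3/2}N^{1/4}\lesssim\sqrt{\frac m{R\Delta}}.\tag{14}$$
The last step uses $N=V^2B^5$ and $R^2\Delta^2\le B$.

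### Concluding the proof

Since $R=\lambda d^{-3\varepsilon}$ and $\lambda\le d$, inequalities (5), (8) and (14) give (iii) with probability at least $0.8-o(1)$.

For (ii), condition on the packets. Each mass is the cosine of a uniform angle, and is almost surely nonzero. The sums of the absolute masses in the different packets are independent, lie in $[0,V]$, and have mean $2V/\pi>V/2$. Hoeffding's inequality gives (ii) with high probability.

For (i), the construction uses at most $d^C$ Gaussian variables and vectors. With high probability they all have Euclidean length at most $C\sqrt{\log d}$, which gives the bound on the norms.

It remains to bound the mutual distances. Two atoms in the same packet with the same index $a$ differ by a nonempty signed sum of the vectors $2^ju_j$. By the triangle inequality, such a sum has norm at least $2$.

Any other two atoms differ by $tG+x$, where $t\ge1$ and $x$ is independent of $G$. The Gaussian term comes from an offset if the packets differ, and from $\sum_i(a_i-\tilde a_i)z_i$ otherwise. The set $\{z\in U:\|tz+x\|\le\delta\}$ lies in a Euclidean ball of radius $2\delta\sqrt n$, so its Gaussian measure is at most $(4\delta)^n$. For $\delta=(\log d)^{-1/4}$ this is smaller than every fixed power of $1/d$. A union bound over the pairs gives (i) with high probability.

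Thus (i), (ii) and (iii) hold together with positive probability. $\square$
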